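# SPARSE AND STABLE RADIAL BASIS INTERPOLATION IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the matrix $A$ of Euclidean distances between $n$ distinct points, a vector $b$, and $\epsilon>0$, we seek a vector $x$ with $\|Ax-b\|_\infty\le\epsilon$ that has both few nonzero entries and small norm. A randomized algorithm, running in expected polynomial time on rational data, is shown to find such a vector with $O(\mathrm{Opt}(\epsilon/2)^2\log^{3/2}n)$ nonzero entries, where $\mathrm{Opt}(\epsilon/2)$ is the least number possible at error $\epsilon/2$. Its $\ell_1$ norm is within a constant factor of the least possible at that error. The constants do not depend on the dimension, the spacing of the points, or the condition number. The square is necessary in high dimension for any solution of nearly minimal norm. When the error is measured in the energy norm instead, and only sparsity is required, a greedy rule that selects two columns at a time comes within a factor $O(\sqrt{\log n}\,\log\log n)$ of the corresponding optimum, times the logarithm of the error reduction.

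**Key words.** sparse solutions, distance matrices, radial basis functions, stability

**1. Introduction.** Natarajan (1995) proved that it is NP-hard to find a sparsest vector $x$ with $\|Ax-b\|_2\le\epsilon$. He also proved that greedy selection uses at most $18\|\hat A^+\|_2^2\ln(\|b\|_2/\epsilon)$ times the number of columns needed at error $\epsilon/2$, where $\hat A$ is $A$ with normalized columns. The best general guarantees are still linear in a condition number; see Axiotis and Sviridenko (2021). Lin, Mirrokni, and Woodruff (2026) show that this exponent is optimal under a small-set expansion hypothesis, and Foster, Karloff, and Thaler (2015) give strong hardness results for unrestricted matrices. In sparse regression, ill-conditioning can be overcome when it is confined to a few eigenvalues (Kelner et al. (2023)) or when the support is random (Chandrasekaran, Meka, and Stavropoulos (2025)).

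Natarajan came to the problem from the interpolation of scattered data in higher dimensions. Values $b_1,\dots,b_n$ are given at points $p_1,\dots,p_n$ of $\mathbb R^d$, and are to be fitted by a function $\sum_j x_j\|p-p_j\|_2$. The matrix of the system is the *distance matrix* $A_{ij}=\|p_i-p_j\|_2$. A fit with few terms is cheap to evaluate, and a fit with small coefficients can be evaluated without severe cancellation. Natarajan observed that these two aims compete, and asked for an algorithm with an explicit tradeoff between them.

His theorem gives no information about distance matrices. Such a matrix has trace zero and exactly one positive eigenvalue. The same holds for $\hat A$, which is similar to a symmetric diagonal scaling of $A$. The positive eigenvalue of $\hat A$ is at most its Frobenius norm $\sqrt n$, so some negative eigenvalue has modulus at most $\sqrt n/(n-1)$. Hence $\|\hat A^+\|_2^2>n-2$ for every point set.

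Other work on the interpolation problem does not compare its output with the sparsest fit to the given data. Carlson and Natarajan (1994) report experiments. DeVore and Ron (2010) and Wenzel, Santin, and Haasdonk (2023) obtain rates of convergence for classes of functions. The kernel coresets of Phillips and Tai (2020) have size governed by the ratio of the total coefficient mass to the error. We know of no earlier efficient algorithm whose output, for arbitrary points in arbitrary dimension, is bounded by a function of the optimum times a power of $\log n$.

Here we determine the tradeoff for distance matrices, up to a logarithmic factor, with the error measured in the maximum norm and the coefficients in the $\ell_1$ norm. Suppose that some fit with $k$ terms has error at most $\epsilon/2$ at every data point, however large its coefficients. We find a fit of error $\epsilon$ with $O(k^2\log^{3/2}n)$ terms, whose coefficients are within a constant factor as small as those of any fit of error $\epsilon/2$ (Theorem 2). In high dimension the exponent 2 cannot be lowered, even if the constant factor is made arbitrarily large (Theorem 1). Theorem 2 extends to the basis functions $r^\beta$ with $0<\beta\le1$, and fails for $1<\beta<2$. In §4 we measure the error in the energy norm, and obtain a greedy bound of Natarajan's form with $O(\sqrt{\log n}\log\log n)$ in place of $\|\hat A^+\|_2^2$.

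Two questions are left open. We do not know the best exponent attainable in polynomial time when stability is not required. Also, for the error $\|Ax-b\|_2$, Theorem 2 gives only a comparison with the optimum at error $\epsilon/(2\sqrt n)$.

**2. Lower bound.** We study the following problem.

*Problem.* Given the distance matrix $A$ of $n\ge2$ distinct points in a Euclidean space, $b\in\mathbb R^n$, and $\epsilon>0$, find $x$ with $\|Ax-b\|_\infty\le\epsilon$ such that both $\|x\|_0$ and $\|x\|_1$ are small.

Here $\|x\|_0$ is the number of nonzero entries. We write $\mathrm{Opt}(\epsilon)$ and $\mathrm{Min}(\epsilon)$ for the least values of $\|x\|_0$ and $\|x\|_1$, respectively, subject to $\|Ax-b\|_\infty\le\epsilon$. A norm without a subscript is Euclidean.

We use three facts due to Schoenberg (1937); see also Micchelli (1986).

- If $\sum_jh_j=0$, then $h^TAh\le0$, with equality only for $h=0$.
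- The matrix $(A_{ij}^\beta)$ is nonsingular for $0<\beta<2$.
- For $0<\beta\le1$, the matrix $(A_{ij}^\beta)$ is itself a distance matrix.

THEOREM 1. *For every integer $k\ge8$ and every $\Lambda\ge1$ there is an instance, with $O(k^2)$ points in dimension $O(k^2)$, such that $\mathrm{Opt}(1/2)\le2k$, while every $x$ with*
$$\|Ax-b\|_\infty\le1\quad\text{and}\quad\|x\|_1\le\Lambda\,\mathrm{Min}(1/2)$$
*has at least $k^2/64$ nonzero entries.*

*Proof.* Let $a=8/k$. Take orthonormal vectors $v$, $u_i$ for $i\le k$, and $u_j^+,u_j^-$ for $j\le k^2$. There are three kinds of points:

- the positive points $u_j^++av$, with data value $2$;
- the negative points $u_j^--av$, with data value $-2$;
- the $k$ pairs $u_i\pm\eta v$, with data value $0$.

We show that every sufficiently small $\eta>0$ will do.

Put $\tau=\sqrt{2+a^2}/4<1/2$. Give $u_i\pm\eta v$ the coefficient $\mp\tau/(2\eta)$, and give all other points the coefficient zero. At a positive point this fit has the value
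$$\frac{k\tau}{2\eta}\left(\sqrt{2+(a+\eta)^2}-\sqrt{2+(a-\eta)^2}\right),$$
which tends to $k\tau a/\sqrt{2+a^2}=2$ as $\eta\to0$. At a negative point the value tends to $-2$. At $u_i\pm\eta v$ it is $\pm\tau+O(k\eta)$. Hence $\mathrm{Opt}(1/2)\le2k$ for small $\eta$.

At $\eta=0$ each pair merges into one point, and the system has an exact solution by nonsingularity. That solution has error at most $1/2$ for small $\eta$, so $\mathrm{Min}(1/2)$ stays bounded as $\eta\to0$.

Suppose the conclusion fails along a sequence $\eta\to0$. The offending vectors are bounded, so a subsequence converges. The limit $x$ has fewer than $k^2/64$ nonzero entries, and has error at most $1$ when $\eta=0$.

Let $X_+$ and $X_-$ be the sums of the entries of $x$ over the positive and the negative points. The value of the fit at a positive point $j$ is $F_+-\sqrt2x_j$, and at a negative point $j$ it is $F_--\sqrt2x_j$, where $F_\pm$ do not depend on $j$ and
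$$F_+-F_-=\left(\sqrt{2+4a^2}-\sqrt2\right)(X_--X_+).$$
Each of the two classes contains a point with $x_j=0$, so $|F_\pm\mp2|\le1$. It follows that $|x_j|\le\sqrt2$ throughout both classes. Therefore
$$2\le F_+-F_-\le\sqrt2a^2\cdot\sqrt2\,\|x\|_0 .$$
This gives $\|x\|_0\ge1/a^2=k^2/64$, a contradiction. ∎

The same construction shows what happens for the matrix $(A_{ij}^\beta)$ with $1<\beta<2$. Keep only one pair, and choose $\tau$ so that $\tau\beta a(2+a^2)^{\beta/2-1}=2$. The values on the pair are $\pm\tau(2\eta)^{\beta-1}$, which tend to zero. Thus $\mathrm{Opt}(1/2)\le2$.

The last step of the proof now reads $2\le 2^{\beta/2}\beta a^2\cdot2^{1-\beta/2}\|x\|_0$. So every solution of nearly minimal norm has at least $k^2/128=\Omega(n)$ nonzero entries, although two entries suffice without that requirement.

**3. The algorithm.** The algorithm has three phases. The first computes a fit $y$, possibly dense, by a variant of support vector regression (Vapnik (1995)), a method related to sparse approximation by Girosi (1998). Our main point is that the coefficients of $y$ must concentrate near the support of *every* sparse fit. The second phase finds a set near which they concentrate, by solving a facility location problem. The third moves most coefficients onto that set by correlated rounding. The use of discrepancy theory to thin out a kernel sum follows Phillips and Tai (2020).

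For a nonempty set $F$ of indices, let $\mathrm{dist}(j,F)=\min_{t\in F}A_{jt}$. Let $e_j$ be the $j$th unit vector, and put
$$\ell=\lceil\log_2n\rceil+1,\qquad H=27\,\ell\sqrt{\ln(12n)},\qquad\theta=\epsilon/(4H).$$

**Algorithm Stable**

**input:** distance matrix $A$, vector $b$, $\epsilon>0$.

If $\|b\|_\infty\le\epsilon$, return $0$. Otherwise number the points so that $\Delta=A_{12}$ is the largest entry of $A$.

*Fitting Phase:*

1. Let $z$ minimize $\|z\|_1$ subject to $\|Az-b\|_\infty\le\epsilon/2$.
2. Let $y$ maximize $y^TAy$ subject to $(Ay)_1=(Az)_1$ and $\|Ay-b\|_\infty\le3\epsilon/4$.

*Clustering Phase:*

3. Find a nonempty set $F$ that minimizes, to within a factor 3,
$$\Phi(F)=|F|+\frac1\epsilon\sum_j|y_j|\,\mathrm{dist}(j,F).$$
4. For $j\notin F$, let $\pi(j)$ be a nearest member of $F$, and put $\rho_j=A_{j\pi(j)}$ and $\xi_j=y_j\rho_j/\theta$.

*Rounding Phase:*

5. Round the $\xi_j$ to random integers $\hat\xi_j$ as in Lemma 5 below, and put
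$$x=y+\theta\sum_{j\notin F}(\hat\xi_j-\xi_j)\,\frac{e_j-e_{\pi(j)}}{\rho_j}.$$
6. If $\|Ax-b\|_\infty\le\epsilon$, $\|x\|_0\le12H\Phi(F)$, and $\|x\|_1\le15\|y\|_1$, return $x$. Otherwise repeat from step 5.

**end**

Step 2 is a convex problem, because
$$h^TAh\le0\quad\text{whenever }(Ah)_1=0.\tag{1}$$
Indeed, subtracting $(\sum_jh_j)e_1$ from such an $h$ leaves $h^TAh$ unchanged and makes the entries sum to zero. The feasible set contains $z$ and is compact. Step 3 is metric facility location with weighted demands, for which Jain and Vazirani (2001) give a polynomial-time 3-approximation.

THEOREM 2. *For every distance matrix $A$, every $b$, and every $\epsilon>0$, Algorithm Stable returns a vector $x$ with $\|Ax-b\|_\infty\le\epsilon$,*
$$\|x\|_0\le C\,\mathrm{Opt}(\epsilon/2)^2\log^{3/2}n,\qquad\text{and}\qquad\|x\|_1\le210\,\mathrm{Min}(\epsilon/2),$$
*where $C$ is an absolute constant. On rational $A$, $b$, and $\epsilon$, its expected running time is polynomial.*

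The proof takes five lemmas. Lemmas 1 and 2 establish a weighted inequality for distance matrices. It was suggested by Maz'ya's method of weighted positivity for elliptic operators; see Mayboroda and Maz'ya (2009). Lemma 3 applies it to $y$, and Lemmas 4 and 5 control the rounding.

LEMMA 1. *Let $s\ne t$, and let $v=Aa$ satisfy $v_s=v_t=0$. Then*
$$\sum_{j\ne s,t}\frac{A_{js}}{A_{jt}A_{st}}\,a_jv_j\le-\frac12a_t^2.\tag{2}$$

*Proof.* Invert the points about $p_s$ by the map $p\mapsto(p-p_s)/\|p-p_s\|^2$, and then translate the image of $p_t$ to the origin. This gives points $q_j$, $j\ne s$, with
$$q_t=0,\qquad\|q_i-q_j\|=\frac{A_{ij}}{A_{is}A_{js}}.$$
Put $r_j=\|q_j\|$ and $m_j=a_jA_{js}$. Then $\sum_{j\ne s}m_j=v_s=0$. For $j\ne s$,
$$\frac{v_j}{A_{js}}=a_s+\sum_{i\ne s}m_i\|q_i-q_j\|.$$
Subtract the same equation for $j=t$, and use $\sum_im_i=0$. We get
$$\frac{v_j}{A_{js}}=-\sum_{i\ne s,t}K_{ij}m_i,\qquad K_{ij}=r_i+r_j-\|q_i-q_j\|.$$
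The term $i=t$ has been dropped because $K_{tj}=0$. From now on $i,j\ne s,t$. Since $1/r_j=A_{js}A_{st}/A_{jt}$, the left side of (2) equals
$$-\frac1{A_{st}^2}\sum_{i,j}\frac{m_im_jK_{ij}}{r_j}
=-\frac1{2A_{st}^2}\sum_{i,j}\frac{m_i}{r_i}\,\frac{m_j}{r_j}\,(r_i+r_j)K_{ij}.\tag{3}$$

The matrix $K$ is positive semidefinite. To see this, extend a vector $h$ by $h_t=-\sum_jh_j$. Then $-h^TKh$ is the quadratic form of the distance matrix of the inverted points, evaluated at a vector whose entries sum to zero.

Squaring the equation $\|q_i-q_j\|=r_i+r_j-K_{ij}$ gives
$$(r_i+r_j)K_{ij}=\tfrac12K_{ij}^2+\langle q_i,q_j\rangle+r_ir_j .$$
The matrix $(K_{ij}^2)$ is positive semidefinite by the Schur product theorem, and $(\langle q_i,q_j\rangle)$ is a Gram matrix. The last double sum in (3) is therefore at least
$$\Big(\sum_{j\ne s,t}m_j\Big)^2=m_t^2=a_t^2A_{st}^2.$$
This proves (2). ∎

LEMMA 2. *Let $T$ be a set of indices containing $1$ and $2$. There are weights $w_j\ge\mathrm{dist}(j,T)/(2|T|)$, equal to zero on $T$, such that for every $c\in\mathbb R^n$ the vector $u=Ac$ satisfies*
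$$\sum_jw_jc_ju_j\le\frac12\sum_{t\in T}u_t^2.$$

*Proof.* By the triangle inequality, each $t\in T$ has an $s(t)\in\{1,2\}$ with $A_{s(t)t}\ge\Delta/2$. For $j\notin T$, define
$$\frac1{w_j}=\sum_{t\in T}\frac{A_{js(t)}}{A_{jt}A_{s(t)t}}.$$
Each term is positive and at most $2/\mathrm{dist}(j,T)$. This gives the lower bound on $w_j$.

Let $v_j=w_ju_j$ and $a=A^{-1}v$. Since $A$ is symmetric,
$$\sum_jw_jc_ju_j=c^TAa=a^Tu=\sum_{t\in T}a_tu_t+\sum_{j\notin T}\frac{a_jv_j}{w_j}.$$
The vector $v$ vanishes on $T$, so Lemma 1 applies to each pair $s(t),t$. Summing over $t$, we find that the right side is at most
$$\sum_{t\in T}\left(a_tu_t-\tfrac12a_t^2\right)\le\frac12\sum_{t\in T}u_t^2.\qquad∎$$

LEMMA 3. *With $k=\mathrm{Opt}(\epsilon/2)$, we have $\Phi(F)\le21(k+2)^2$ and $\|y\|_1\le14\,\mathrm{Min}(\epsilon/2)$.*

*Proof.* In the variables $f=Ay$, step 2 maximizes $f^TA^{-1}f$ over a box, and the gradient is $2y$. Hence, if $j\ge2$ and $y_j\ne0$, then $(Ay-b)_j=\frac34\epsilon\,\mathrm{sign}(y_j)$. Consequently, for any $x'$ with $\|Ax'-b\|_\infty\le\epsilon/2$, the vector $u=A(y-x')$ satisfies
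$$\|u\|_\infty\le\tfrac54\epsilon,\qquad y_ju_j\ge\tfrac14\epsilon|y_j|\quad(j\ge2).\tag{4}$$

First let $x'$ have $k$ nonzero entries, and let $T$ be its support together with $1$ and $2$. Apply Lemma 2 to $c=y-x'$, which agrees with $y$ outside $T$. By (4),
$$\frac\epsilon4\sum_j\frac{\mathrm{dist}(j,T)}{2|T|}\,|y_j|\le\frac{|T|}2\left(\frac{5\epsilon}4\right)^2 .$$
Thus $\Phi(T)\le|T|+\frac{25}4|T|^2\le7|T|^2$. Since $\Phi(F)\le3\Phi(T)$, the first claim follows.

Next let $x'=z$. Then $u_1=0$, so $(y-z)^Tu\le0$ by (1). By (4),
$$\frac\epsilon4\sum_{j\ge2}|y_j|\le y^Tu\le z^Tu\le\frac{5\epsilon}4\|z\|_1 .$$
Hence $\sum_{j\ge2}|y_j|\le5\|z\|_1$.

To bound $y_1$, use the second row of $u=A(y-z)$, in which $A_{21}=\Delta$ is the largest entry. It gives $|y_1|\le|u_2|/\Delta+6\|z\|_1$. Since $\|b\|_\infty>\epsilon$, we have $\Delta\|z\|_1\ge\|Az\|_\infty>\epsilon/2$, and so $|u_2|/\Delta\le\frac52\|z\|_1$. Altogether $\|y\|_1\le14\|z\|_1$. ∎

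The error committed in step 5 is $\theta M(\hat\xi-\xi)$, where
$$M_{ij}=\frac{A_{ij}-A_{i\pi(j)}}{\rho_j},\qquad1\le i\le n,\quad j\notin F .$$
We factor $M$ by projecting the points onto a random line. Gaussian averaging of this kind is a familiar way to obtain dimension-free bounds for Riesz transforms; see Pisier (1988).

LEMMA 4. *There are vectors $\alpha_i$ and $\gamma_j$ in a Hilbert space with $M_{ij}=\langle\alpha_i,\gamma_j\rangle$, $\|\alpha_i\|\le3\ell$, and $\|\gamma_j\|\le1$.*

*Proof.* Let $g$ be a standard Gaussian vector and put $g_i=\langle g,p_i\rangle$. Since $A_{ij}=\sqrt{\pi/2}\;\mathbb E|g_i-g_j|$,
$$M_{ij}=\frac{\sqrt{\pi/2}}{\rho_j}\;\mathbb E\int_{g_{\pi(j)}}^{g_j}\mathrm{sign}(\tau-g_i)\,d\tau .$$

Fix $g$ and rank the points by the values $g_i$, which are almost surely distinct. Use vectors indexed by the dyadic subintervals of $\{1,\dots,2^{\ell-1}\}$. Let $\alpha_i(g)$ be the indicator of the $\ell$ intervals that contain the rank of $i$.

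For $\tau$ in the range of integration, the ranks with $g_i<\tau$ form a proper initial segment. It is a disjoint union of at most $\ell-1$ dyadic intervals. Let $\gamma(g,\tau)$ equal $2$ on these intervals, $-1$ on the whole interval, and $0$ elsewhere. Then $\|\gamma(g,\tau)\|^2\le4\ell$, and for almost all $\tau$,
$$\mathrm{sign}(\tau-g_i)=\langle\alpha_i(g),\gamma(g,\tau)\rangle .$$

Define
$$\gamma_j(g)=\frac{\sqrt{\pi/2}}{\rho_j}\int_{g_{\pi(j)}}^{g_j}\gamma(g,\tau)\,d\tau,$$
and regard $\alpha_i$ and $\gamma_j$ as square-integrable functions of $g$. Their inner product is $M_{ij}$. Since $\mathbb E(g_j-g_{\pi(j)})^2=\rho_j^2$, their squared norms are at most $\ell$ and $2\pi\ell$, respectively. Rescaling gives the lemma. ∎

For the rounding we use the Gram–Schmidt walk of Bansal, Dadush, Garg, and Lovett (2019). Given vectors $v_j$ of norm at most $1$ and numbers $\sigma_j\in[-1,1]$, it produces in polynomial time random signs $\hat\sigma_j$ such that $Y=\sum_j(\hat\sigma_j-\sigma_j)v_j$ satisfies
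$$\mathbb E\exp\langle a,Y\rangle\le\exp(20\|a\|^2)\quad\text{for all }a.$$

LEMMA 5. *One can sample in polynomial time integers $\hat\xi_j\in\{\lfloor\xi_j\rfloor,\lceil\xi_j\rceil\}$ such that $\mathbb E\hat\xi_j=\xi_j$ for all $j$, and $\|M(\hat\xi-\xi)\|_\infty\le H$ with probability at least $5/6$.*

*Proof.* The conditions of Lemma 4 form a feasible semidefinite program for a Gram matrix of order at most $2n$. Solving it approximately, we find vectors with
$$\|\alpha_i\|\le4\ell,\qquad\|\gamma_j\|\le1,\qquad|M_{ij}-\langle\alpha_i,\gamma_j\rangle|\le1/n.$$

Leave the integral $\xi_j$ unchanged. For the others, run the walk with $v_j=(\gamma_j,e_j)/\sqrt2$ and $\sigma_j=2(\xi_j-\lfloor\xi_j\rfloor)-1$, and round up exactly when $\hat\sigma_j=1$. Then $Z=\sum_j(\hat\xi_j-\xi_j)(\gamma_j,e_j)$ satisfies
$$\mathbb E\exp\langle a,Z\rangle\le\exp(10\|a\|^2).$$
Letting $a\to0$ shows that $\mathbb EZ=0$, and hence $\mathbb E\hat\xi_j=\xi_j$.

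By the exponential Markov inequality, for each $i$ the bound
$$\Big|\sum_j(\hat\xi_j-\xi_j)\langle\alpha_i,\gamma_j\rangle\Big|\le4\ell\sqrt{40\ln(12n)}$$
fails with probability at most $1/(6n)$. Replacing $\langle\alpha_i,\gamma_j\rangle$ by $M_{ij}$ changes the sum by at most $1$. A union bound over $i$ finishes the proof. ∎

We now prove Theorem 2. Consider one execution of step 5. With probability at least $5/6$,
$$\|Ax-b\|_\infty\le\tfrac34\epsilon+\theta H=\epsilon .$$
For $j\notin F$ we have $x_j=\theta\hat\xi_j/\rho_j$. The two possible values of $\hat\xi_j$ do not have opposite signs, so $\Pr(x_j\ne0)\le\mathbb E|\hat\xi_j|=|\xi_j|$. Therefore
$$\mathbb E\|x\|_0\le|F|+\sum_{j\notin F}|\xi_j|\le4H\Phi(F).$$
Likewise $\mathbb E|\hat\xi_j-\xi_j|\le2|\xi_j|$, which gives
$$\mathbb E\|x\|_1\le\|y\|_1+\sum_{j\notin F}\frac{4\theta|\xi_j|}{\rho_j}\le5\|y\|_1 .$$

By Markov's inequality, all three tests in step 6 succeed with probability at least $1-\frac16-\frac13-\frac13=\frac16$. So step 5 is executed at most six times on average. Steps 1 and 2 are a linear program and a convex quadratic program, and take polynomial time on rational data.

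By Lemma 3, the output satisfies $\|x\|_0\le252H(k+2)^2$ and $\|x\|_1\le210\,\mathrm{Min}(\epsilon/2)$. Since $\|b\|_\infty>\epsilon$, we have $k\ge1$, and Theorem 2 follows. ∎

By the third fact quoted in §2, Theorem 2 also holds for $(A_{ij}^\beta)$ when $0<\beta\le1$, with the same constants.

**4. The energy norm.** For a vector $h$ whose entries sum to zero, put $\|h\|_E=(-h^TAh)^{1/2}$. Let $x^\circ=A^{-1}b$ be the exact solution. Call $x$ *admissible* if its entries have the same sum as those of $x^\circ$, and take $\|x-x^\circ\|_E$ as its error.

This is the native-space seminorm of the difference between the two interpolants. For probability vectors, its square is the energy distance of statistics; see Székely and Rizzo (2013). Let $\mathrm{Opt}_E(\epsilon)$ be the least number of nonzero entries in an admissible vector of error at most $\epsilon$.

Since this norm is Euclidean, greedy selection applies. We select columns in pairs, by a rule like the one used by Fan, Chen, and Lin (2005) to train support vector machines.

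**Algorithm Pairs**

**input:** distance matrix $A$, vector $b$, $\epsilon>0$.

1. Put $S=\{1\}$.
2. Let $x$ be the admissible vector of least error supported on $S$. If its error is at most $\epsilon$, return $x$.
3. Put $r=b-Ax$. Add to $S$ a pair $i\ne j$ that maximizes $(r_i-r_j)^2/A_{ij}$, and go to step 2.

**end**

THEOREM 3. *Let $A$ be the distance matrix of $n\ge3$ points in any dimension, and let $E_0>\epsilon$ be the error of the first iterate. Algorithm Pairs selects at most*
$$\left\lceil C\,\mathrm{Opt}_E(\epsilon/2)\,\sqrt{\ln n}\;\ln\ln n\;\ln(E_0/\epsilon)\right\rceil$$
*pairs, where $C$ is an absolute constant.*

The proof rests on the next lemma. It is a multiscale relative of the theorem of Ball (1992), which bounds the inverse of a distance matrix in terms of the dimension and the minimum separation. Here we identify indices with points.

LEMMA 6. *Let $S$ and $T$ be disjoint nonempty sets of data points, with $|T|\le k$. Let $\phi$ be a function on $S\cup T$ that vanishes on $S$ and satisfies $|\phi(p)-\phi(q)|^2\le\|p-q\|$. Then every $c$ that is supported on $S\cup T$ and sums to zero satisfies*
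$$\Big(\sum_pc_p\phi(p)\Big)^2\le kL\,\|c\|_E^2,\qquad L=O(\sqrt{\ln n}\,\ln\ln n).$$

*Proof. Reduction of the dimension.* Map the points to $\mathbb R^D$ by a Gaussian matrix, scaled to preserve each distance in expectation. Then $\|c\|_E^2$ is also preserved in expectation, so it at most doubles with probability at least $1/2$.

For a suitable $D=O(\ln n)$ with $D\ge2$, with probability greater than $1/2$ no distance shrinks by more than half (Johnson and Lindenstrauss (1984)). At the cost of a constant factor we may thus assume that the points lie in $\mathbb R^D$. It suffices to prove the bound with $L=O(\sqrt D\ln D)$.

*The energy as a sum over scales.* Let $V_s$ be the volume of a ball of radius $s$. Let $\psi_s$ be the probability density proportional to $\max(0,1-\|y\|^2/s^2)$. Direct integration gives
$$V_s\int\psi_s^2\le2,\qquad V_s\int(\partial_e\psi_s)^2=\frac{D+2}{s^2}$$
for each unit vector $e$. Hence
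$$V_s\int\big(\psi_s(y-p)-\psi_s(y-q)\big)^2dy=\omega(\|p-q\|/s)$$
for a function $\omega$ with $\omega(t)\le\min(4,(D+2)t^2)$.

Put $c_s(y)=\sum_pc_p\psi_s(y-p)$. Because $c$ sums to zero,
$$\int_0^\infty V_s\|c_s\|_{L^2}^2\,ds=\frac12\|c\|_E^2\int_0^\infty\omega(1/s)\,ds\le2\sqrt{D+2}\,\|c\|_E^2 .$$
By averaging, there is a $\sigma\in[1,2)$ such that the scales $s=\sigma2^m$, $m\in\mathbb Z$, satisfy
$$\sum_ssV_s\|c_s\|_{L^2}^2=O(\sqrt D)\,\|c\|_E^2.\tag{5}$$
All sums over $s$ below run over these scales.

*Decomposition of $\phi$.* For $t\in T$ let $d_t=\mathrm{dist}(t,S)$, so that $\phi(t)^2\le d_t$. Let $W_t$ be the set of points of the ball $B(t,d_t/8)$ whose nearest point in $T$ is $t$, with ties broken by index. The function $f=\sum_t\phi(t)1_{W_t}$ equals $\phi(p)$ in a neighborhood of each $p\in S\cup T$.

Let $\mu_s=\psi_s*\psi_{s/2}*\psi_{s/4}*\cdots$, a probability measure on $B(0,2s)$. Then
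$$\mu_s-\mu_{2s}=\psi_s*\nu_s,\qquad\nu_s=\mu_{s/2}-\mu_{s/2}*\psi_{2s},$$
and $\nu_s$ is a difference of two probability measures on $B(0,3s)$.

On $S\cup T$, the function $\mu_s*f$ equals $\phi$ for small $s$, and tends to zero as $s\to\infty$. Telescoping gives
$$\sum_pc_p\phi(p)=\sum_s\int c_s\cdot(\nu_s*f).$$
The function $c_s$ vanishes outside $U_s=\bigcup_{p\in S\cup T}B(p,s)$. By (5) and the Cauchy–Schwarz inequality, it remains to show that
$$\sum_s\frac1{sV_s}\int_{U_s}(\nu_s*f)^2=O(k\ln D).\tag{6}$$

*Proof of (6).* At scale $s$, write $f=f'+f''$, where $f'$ consists of the terms with $d_t\le8s$. Then
$$\int(\nu_s*f')^2\le4V_s\sum_{d_t\le8s}d_t .$$
Summing a geometric series for each $t$ shows that $f'$ contributes $O(k)$ to (6).

The function $f''$ vanishes within distance $7s$ of $S$. On $B(p,s)$, the function $\nu_s*f''$ depends only on the values of $f''$ in $B(p,4s)$. There are three cases.

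- If $p\in S$ or $d_p\le3s$, then $\nu_s*f''=0$ on $B(p,s)$.
- If $3s<d_p\le40s$, then $(\nu_s*f'')^2=O(s)$ on $B(p,s)$, since $f''(y)^2\le\frac87\mathrm{dist}(y,S)$. Each $p\in T$ is in this case at no more than four scales, so the contribution to (6) is $O(k)$.
- If $d_p>40s$, then each $y\in B(p,4s)$ lies in $W_t$ for some $t\in T$ with $\|t-p\|\le8s$ and $d_t>32s$. Since $\nu_s$ annihilates constants, $(\nu_s*f'')^2\le4\delta_p(8s)$ on $B(p,s)$. Here $\delta_p(R)$ is the largest distance from $p$ to a point of $T\cap B(p,R)$.

To sum the third case, order $T$ by repeatedly choosing the point farthest from those already chosen (Gonzalez (1985)). Let $\lambda_z$ be the distance from $z$ to its predecessors, with $\lambda_z=\infty$ for the first point. Distinct points satisfy $\|z-z'\|\ge\min(\lambda_z,\lambda_{z'})$. For each $R>0$, every point of $T$ is at distance less than $R$ from some $z$ with $\lambda_z\ge R$.

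Taking $R=s/D$, we cover each ball $B(p,s)$ of the third case by a ball $B(z,s+s/D)$ with $\lambda_z\ge s/D$. The larger ball has volume at most $3V_s$, and $\delta_p(8s)\le2\delta_z(9s)$. So the third case contributes at most a constant times
$$\sum_{z\in T}\ \sum_{s\le D\lambda_z}\frac{\delta_z(9s)}s.\tag{7}$$

For $R$ a power of two, call $(z,R)$ *occupied* if some $t\in T$ has $R<\|t-z\|\le2R$. Each nonzero term of (7) is at most $2R/s$ for an occupied pair with $R<9s$. Summing over $s$, we see that (7) is at most $36$ times the number of occupied pairs with $R<9D\lambda_z$. Those with $R>\lambda_z/8$ number $O(k\ln D)$.

Finally, let $(z,R)$ be occupied by $t$, with $R\le\lambda_z/8$. Choose $z'$ with $\lambda_{z'}\ge R$ and $\|t-z'\|<R$. Then $0<\|z-z'\|<3R$, and so $R\le\lambda_{z'}<3R$. Given $z'$, there are at most two possible values of $R$. Given also $R$, there is at most one possible $z$, because points with $\lambda_z\ge8R$ are at least $8R$ apart. Thus there are at most $2k$ such pairs. This proves (6). ∎

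To prove Theorem 3, consider an execution of step 3. Put $h=x^\circ-x$, so that $r=Ah$ and $\|h\|_E>\epsilon$. Let $G$ be the maximum of $(r_i-r_j)^2/A_{ij}$. Since $\|e_i-e_j\|_E^2=2A_{ij}$, adding the selected pair lowers the squared error by at least $G/2$.

Let $x^*$ be admissible, with error at most $\epsilon/2$ and with $k=\mathrm{Opt}_E(\epsilon/2)$ nonzero entries. Let $T$ be the part of its support outside $S$. This set is nonempty because $x^*$ has smaller error than $x$. With $c=x^*-x$, projection of $h$ onto $c$ gives
$$\frac{(c^Tr)^2}{\|c\|_E^2}\ge\|h\|_E^2-\|h-c\|_E^2\ge\frac34\|h\|_E^2 .$$
In particular $r$ is not constant, so $G>0$. By the optimality of $x$, the residual $r$ is constant on $S$. Lemma 6, applied to $\phi(p_j)=(r_j-r_1)/\sqrt G$, bounds the left side by $kLG$.

Each iteration therefore multiplies the squared error by at most $1-3/(8kL)$. The algorithm stops after at most $\lceil\frac{16}3kL\ln(E_0/\epsilon)\rceil$ iterations, which proves Theorem 3. ∎
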